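# Sharp Forgetfulness Thresholds for Deterministic Last-iterate Dynamics in Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2024) proved that optimistic follow-the-regularized-leader with a constant step size has no game-independent last-iterate rate in zero-sum games. They attributed this to a lack of *forgetfulness*, a notion that has remained informal. We propose a definition and determine how much forgetfulness is needed, for arbitrary deterministic dynamics with exact payoff-vector feedback.

A dynamics has *tail* $\varphi$ if an action whose cumulative payoff trails the leader by $d$ is always played with probability at most $\varphi(d)$. When $\varphi$ is independent of the number $n$ of actions, the threshold is $1/d$. No dynamics with tail $O(1/d)$ has a game-independent rate once $n$ is large enough, whereas for every $\varphi$ with $d\varphi(d)\to\infty$ some dynamics with tail $O(\varphi)$ has one. When the tail may carry a factor $n^{o(1)}$, the threshold exponent moves from $1$ to $3/2$. The negative results allow unlimited memory and coordination between the players. The matching dynamics are centralized.

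We also treat the Forward Looking Best-Response dynamics (FLBR-MWU), started from the uniform profile. No constant learning rates $\eta\le1$, $\xi<\infty$ give it a game-independent rate. With $\eta_t=t^{-a}$, $0<a<1$, and $\xi_t=t^b$, it has one if and only if $a+b>1$.

## 1 Introduction

This work concerns learning dynamics in two-player zero-sum matrix games, and the speed at which the current strategy profile approaches equilibrium. Guarantees of this type come in two forms. A *game-dependent* rate contains constants that may be arbitrarily bad over games of a given size. A *game-independent* rate depends only on the time and on the number of actions.

The two standard optimistic methods fall on different sides of this distinction. Optimistic Gradient Descent-Ascent has a game-independent rate of $O(1/\sqrt t)$ (Cai et al., 2022; Gorbunov et al., 2022). Optimistic Multiplicative Weights Update (OMWU) has a game-dependent geometric rate when the equilibrium is unique (Wei et al., 2021), but it has no game-independent rate (Cai et al., 2024). The explanation offered by Cai et al. is that OMWU does not forget: an action that did poorly for a long time stays suppressed long after it has become useful. They asked for a formal and general condition under which slow convergence must occur.

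The same issue arises in the work of Fasoulakis et al. (2026) on FLBR-MWU, an extra-gradient variant of multiplicative weights with an aggressive intermediate step. They prove a game-dependent geometric rate and give experimental evidence that the method is forgetful. They also point out that forgetfulness lacks a definition, and ask whether game-independent rates are possible.

These works leave open whether forgetting is really necessary. A better prediction, an adaptive step size or a long memory might conceivably repair OMWU while keeping its habit of suppressing actions with a poor record. We show that no deterministic repair of this kind exists, and we locate the point at which suppression becomes fatal.

### 1.1 Our contributions

The *deficit* of an action is the amount by which its cumulative payoff trails that of the player's best action. A dynamics has *tail* $\varphi$ if an action with deficit $d$ never gets probability above $\varphi(d)$. A heavier tail thus permits more forgetting. All results concern deterministic dynamics with exact feedback in $n\times n$ games.

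- **Tails independent of $n$.** If $\varphi(d)=O(1/d)$ and $n$ is large enough, no dynamics with tail $\varphi$ has a game-independent rate. If $\varphi(d)=o(1/d)$, even the time average of the duality gap can exceed an absolute constant at arbitrarily late times (Theorem 3.1). Conversely, if $d\varphi(d)\to\infty$, a centralized dynamics with tail $O(\varphi)$ has a game-independent rate (Theorem 4.1).

- **Tails that depend mildly on $n$.** Learning rates are often tuned using $\ln n$, so we also consider tails $C_n(1+d)^{-\alpha}$ with $C_n=n^{o(1)}$. For $\alpha>3/2$ and large $n$ there is no game-independent rate (Theorem 3.1). For $1<\alpha<3/2$, a centralized dynamics has such a tail with polylogarithmic $C_n$, and its duality gap is at most $C_nt^{-\alpha}$ (Theorem 4.2).

- **FLBR-MWU.** From the uniform start, constant learning rates $\eta\le1$, $\xi<\infty$ give no game-independent rate. For $\eta_t=t^{-a}$ with $0<a<1$ and $\xi_t=t^b$, a rate exists exactly when $a+b>1$. In particular, $\eta_t=t^{-1/2}$ and $\xi_t=t$ give a gap of $O(\ln n\ln t/\sqrt t)$ at every iterate of every game (Theorem 5.1).

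The negative results rest on a reduction from query complexity. We show that a dynamics with a light tail and a game-independent rate would reveal, within its first few rounds, the sign of the value of an unknown game. The exponent $3/2$ is the exponent of that query problem.

### 1.2 Related work

The closest work is Cai et al. (2024), which treats optimistic follow-the-regularized-leader (FTRL) with a constant step size and the entropic, Euclidean, Tsallis or logarithmic regularizer. All of these have tail $O(1/d)$. Their hard games are $2\times2$, while ours are larger, which is unavoidable at our level of generality (Remark 3.4). Cai, Farina et al. (2025) and Lazarsfeld et al. (2026) analyze the slowness of OMWU further, and Panageas et al. (2023) exploit a similar effect for fictitious play. These analyses follow the trajectory of a specific update rule. Our tail condition is a quantitative relative of the mean-based property of Braverman et al. (2018).

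On the positive side, Cai, Luo, Wei and Zheng (2025) obtain an uncoupled last-iterate rate of $O(\ln n/t)$. Our rate for FLBR-MWU is slower, and its purpose is to answer the question about that method. We borrow their idea of recovering the feedback of an unplayed strategy by linearity.

Finally, computing an $\varepsilon$-equilibrium deterministically takes $\tilde\Theta(\varepsilon^{-2/3})$ matrix-vector queries (Kornowski and Shamir, 2026; Karmarkar et al., 2026). Lemma 3.2 adapts the adaptive telescoping construction of Kornowski and Shamir to deciding the sign of the value. Its first part uses nested sets of actions, in the spirit of Tsuchiya (2026).

## 2 Preliminaries

We consider games $R\in[-1,1]^{n\times n}$ with $n\ge2$, in which the row player maximizes. The value is denoted by $\operatorname{val}(R)$. For a profile $z=(x,y)\in\Delta_n\times\Delta_n$, the vector $U(z)=(Ry,-R^\top x)$ lists the payoffs of all $2n$ actions.

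**Definition 2.1 (Duality gap).** $V(z)=\max_i(Ry)_i-\min_j(R^\top x)_j$.

**Fact 1.** For all profiles, $\langle U(z),z'\rangle=-\langle U(z'),z\rangle$ and $V(z)=\max_{z'}\langle U(z),z'\rangle$. The function $V$ is convex, takes values in $[0,2]$, and vanishes exactly at the Nash equilibria.

**Definition 2.2 (Dynamics).** In round $t=1,2,\dots$, a dynamics may first evaluate $U$ at one *trial* profile. It then plays a profile $z^t$ and observes $U(z^t)$. Every choice is an arbitrary deterministic function of $n$ and of all earlier observations of both players.

Trial profiles are allowed so that the negative results cover extra-gradient methods. The constructions of Section 4 do not use them.

**Definition 2.3 (Game-independent rate).** A dynamics has a game-independent rate if, for every $n$, $\sup_R V(z^t)\to0$ as $t\to\infty$. The supremum is over all $n\times n$ games.

We write $\bar V_t=\frac1t\sum_{s\le t}V(z^s)$. A game-independent rate implies $\sup_R\bar V_t\to0$.

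### 2.1 Deficits and tails

Let $G_i^t=\sum_{s<t}U_i(z^s)$. The *deficit* of action $i$ is $d_i^t=\max_kG_k^t-G_i^t$, where $k$ ranges over the actions of the same player.

**Definition 2.4 (Tail).** Let $\varphi:[0,\infty)\to[0,\infty)$ be nonincreasing. A dynamics has tail $\varphi$ if $z_i^t\le\varphi(d_i^t)$ for every game, round and action.

For example, consider FTRL with a convex regularizer $\sum_ih(x_i)$, any adaptive step sizes $\eta_t\ge\eta>0$, and any payoff predictions with entries bounded by $B$. The optimality conditions give
$$h'(x_i^t)\le h'(1)-\eta(d_i^t-2B)\qquad\text{whenever }x_i^t>0\text{ and }d_i^t\ge2B.$$
The tail therefore has bounded support for the Euclidean regularizer and is exponential for the entropy. It is $O(d^{-1/(1-q)})$ for the Tsallis entropy of order $q\in(0,1)$, and $O(1/d)$ for the logarithmic barrier.

### 2.2 FLBR-MWU dynamics

The dynamics of Fasoulakis et al. (2022), called FLBR below, start from the uniform profile $z^0$. With positive rates $\eta_t,\xi_t$, and with each player's strategy normalized separately, they set
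$$\text{Intermediate step: }\ \hat z_i^t\propto z_i^{t-1}e^{\xi_tU_i(z^{t-1})},\qquad \text{Update step: }\ z_i^t\propto z_i^{t-1}e^{\eta_tU_i(\hat z^t)}.$$
We write $S_t=\sum_{s\le t}\eta_s$. For constant rates, the intermediate profiles form a dynamics with tail $e^{2\xi-\eta d}$, with $z^{t-1}$ serving as the trial profile.

## 3 Forgetfulness is necessary

**Theorem 3.1.** *In each case below, the following holds for all sufficiently large $n$. For every dynamics with the stated tail on $n\times n$ games and every $T$, there are an $n\times n$ game and a time $t\ge T$ with $\bar V_t\ge c$.*

1. *The tail is a fixed function $\varphi(d)=O(1/d)$, and $c=10^{-4}n^{-2}$. If $\varphi(d)=o(1/d)$, one can take $c=10^{-5}$.*
2. *The tail is $C_n(1+d)^{-\alpha}$ with $\alpha>3/2$ and $C_n=n^{o(1)}$, and $c=\Omega(n^{-3/2}/\sqrt{\ln n})$.*

*In particular, none of these dynamics has a game-independent rate.*

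The idea is to make the row player guess the sign of the value of a hidden game. Early wrong guesses create a deficit for a side bet of the column player. This bet carries a tiny subsidy $\sigma$, so it resurfaces after a time of order at least $1/\sigma$. By then, every row that could discourage the bet has a huge deficit. The tail condition then forces the column player to bet too much.

### 3.1 The sign of the value is hard to learn

Call a pair $(m,\delta)$ *$Q$-hard* if the following holds. For every deterministic procedure making $Q$ adaptive queries $(x,y)\mapsto(Ay,A^\top x)$ with $x,y\in\mathbb R^m$, there are matrices $A^+,A^-\in[-1,1]^{m\times m}$ that produce identical answers and satisfy $\operatorname{val}(A^+)\ge\delta$ and $\operatorname{val}(A^-)\le-\delta$.

**Lemma 3.2.** *Let $Q\ge1$ and $N=Q+1$.*

1. *There is an $m$ such that $(m,1/3)$ is $Q$-hard.*
2. *The pair $(8N,\delta)$ is $Q$-hard for some $\delta=\Theta(N^{-3/2}/\sqrt{\ln N})$.*

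*Proof.* Extend the procedure arbitrarily to answers that fit no admissible matrix. For parameters $\kappa,\beta\in(0,1]$, put $u_0=v_0=\kappa\mathbf 1$. After query $(x^t,y^t)$, we choose $u_t\perp x^1,\dots,x^t$ and $v_t\perp y^1,\dots,y^t$, and answer according to
$$A_t=\beta\sum_{s=1}^t\big(u_sv_{s-1}^\top-u_{s-1}v_s^\top\big).$$
At the end we choose $u_N$ and $v_N$ orthogonal to all the respective queries, and set
$$A^+=A_Q+\beta u_Nv_Q^\top,\qquad A^-=A_Q-\beta u_Qv_N^\top .$$
In every product added after query $t$, both factors have index at least $t$. Hence both $A^+$ and $A^-$ agree with all the answers. It remains to choose the vectors.

*Part 1.* Take $\kappa=1$, $\beta=1/2$ and $\zeta=1/(18N)$. Define $m_N=1$, $m_{s-1}=N(m_s/\zeta)^2$ and $m=m_0$. We build sets $[m]=I_0\supset\dots\supset I_N$ with $|I_s|=m_s$.

At step $s$, let $\Pi$ be the orthogonal projection onto the span of the row queries so far. Since $\sum_i\|\Pi e_i\|_2^2\le N$, the average of $\|\Pi e_i\|_2$ over $I_{s-1}$ is at most $\zeta/m_s$. Let $I_s$ consist of the $m_s$ elements of $I_{s-1}$ with the smallest such norms, and put $u_s=\mathbf 1_{I_s}-\Pi\mathbf 1_{I_s}$. Then $\|u_s-\mathbf 1_{I_s}\|_\infty\le\zeta$. Choose sets $J_s$ and vectors $v_s$ in the same way.

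Replacing all vectors by the indicators changes each entry of $A^\pm$ by at most $\beta\cdot2N\cdot3\zeta=1/6$. Let $\ell(i)=\max\{s\le Q:i\in I_s\}$, and define $\ell'(j)$ from the sets $J_s$ likewise. After the replacement, the $(i,j)$ entry of $2A^+$ is
$$\operatorname{sign}(\ell(i)-\ell'(j))+\mathbf 1[i\in I_N,\ j\in J_Q].$$
This lies in $\{-1,0,1\}$, and it equals $1$ along the row in $I_N$. So $A^+$ is admissible and $\operatorname{val}(A^+)\ge1/3$. The argument for $A^-$ is symmetric.

*Part 2.* Take $m=8N$, $\kappa=(2N)^{-1/2}$ and $u_s=(\tilde u_s,-\tilde u_s)$ with $\tilde u_s\in[-1,1]^{4N}$. We also require $\tilde u_s\perp\tilde u_1,\dots,\tilde u_{s-1}$, which gives at most $2N$ homogeneous equations in total. Choose a vertex of the resulting section of the cube. At least $2N$ of its coordinates are $\pm1$, so $\|\tilde u_s\|_2^2\ge2N$. Multiply it by an independent uniform sign. Choose $v_s$ likewise.

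Each entry of $A^\pm/\beta$ is a sum of $N$ martingale differences bounded by $2$. Take $\beta=(8N\ln(8m^2))^{-1/2}$. By Azuma's inequality and a union bound, both matrices are admissible with probability at least $1/2$. Fix such an outcome.

The vector $w=\kappa\sum_{s=1}^N\tilde u_s/\|\tilde u_s\|_2^2$ has $\|w\|_1\le\sqrt{4N}\|w\|_2\le1$. It can thus be written as $x_+-x_-$ with $x=(x_+,x_-)\in\Delta_m$. Then $\langle x,u_s\rangle=\kappa$ for $0\le s\le N$, and the sum telescopes:
$$x^\top A^+=\beta\kappa v_0^\top=\beta\kappa^2\mathbf 1^\top .$$
Symmetrically, some $y\in\Delta_m$ has $A^-y=-\beta\kappa^2\mathbf 1$. We take $\delta=\beta\kappa^2$. $\square$

### 3.2 From early mistakes to late instability

**Lemma 3.3.** *Let $(m,\delta)$ be $2D$-hard, let $n\ge4m+6$, and suppose that*
$$\varphi(D/20)\le\delta/32,\qquad \limsup_{d\to\infty}d\varphi(d)<\delta D/5120. \tag{1}$$
*Put $K=8$ if $\varphi(d)=o(1/d)$, and $K=n^2$ otherwise. For every dynamics with tail $\varphi$ on $n\times n$ games and every $T$, there are a game and a time $t\ge T$ with $\bar V_t>\delta/(2560K)$.*

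We first describe the game. Let $A\in[-1,1]^{m\times m}$ have value $v$ with $|v|\ge\delta$, and set $A_{0j}=0$ for all $j$. Let $\sigma\in(0,1)$ and $\gamma=\delta/4$.

- A row is a triple $(r,k,\omega)$ with $r\in\{0,\dots,m\}$, a *guess* $k\in\{1,2\}$ and a sign $\omega=\pm1$.
- A column is a pair $(c,\omega')$ with $\omega'=\pm1$. Here $c$ is either a pair $(j,w)$, with $j\in[m]$ and a *stake* $w\in\{1,2\}$, or one of three *bets* $B_0,B_1,B_2$.

Let $\chi(r)=-1$ for $r=0$ and $\chi(c)=-1$ for bets, and let $\chi=1$ otherwise. Put $\gamma_0=\gamma$ and $\gamma_r=2\gamma$ for $r\ge1$. The payoff is
$$M=\omega\chi(c)+\omega'\chi(r)+\begin{cases}wA_{rj}-\gamma_r\mathbf 1[k\ne w],&c=(j,w),\\ 0,&c=B_0,\\ \mathbf 1[k\ne l]-\sigma,&c=B_l,\ l\in\{1,2\}.\end{cases}$$
We reach size $n\times n$ by duplicating rows with $r\ge1$ and columns with a stake. The dynamics is run on $M/5\in[-1,1]^{n\times n}$. We calculate in the units of $M$, in which the tail is $\psi(d)=\varphi(d/5)$ and the gap is $V_M=5V$.

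The *correct* stake is $g=1$ if $v>0$ and $g=2$ if $v<0$. The *wrong* one is $h=3-g$, so that $hv=gv+|v|$. For a profile $(x,y)$, let $q_l$ be the mass on the bet $B_l$, and let $e=V_M(x,y)+\sigma$. Let $\rho$ be the payoff advantage of row $(0,g,\omega)$ over $(0,h,\omega)$ against $y$. Let $\rho'$ be the same advantage for a row with $r\ge1$.

**Claim 1.** *Every profile satisfies*
$$\rho\ge-2e,\qquad \rho\ge\gamma/2-q_g-4e,\qquad \rho'\ge\gamma/2-6e,\qquad q_0\ge3/8-8e .$$

*Proof.* Let $\nu$ be the mass of $x$ on $r\ge1$, and let $\mu_w$ be the mass of $y$ on stake $w$. Put $\mu=\mu_g+\mu_h$ and $I=|2\nu-1|+|2\mu-1|$. Let $(x^*,y^*)$ be an equilibrium of $A$.

Let $x'$ draw $r$ from $\frac12x^*+\frac12e_0$, guess $g$, and use the best sign. Let $y'$ put half of its mass on $y^*$ with stake $g$ and half on $B_0$, also with the best sign. Then
$$x'^\top My\ge|2\mu-1|+\tfrac12gv\mu+\tfrac12(|v|-3\gamma)\mu_h+q_h-\sigma,$$
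$$x^\top My'\le-|2\nu-1|+\tfrac12gv\nu .$$
Using $|v|\ge4\gamma$, $|gv|\le2$ and $|\mu-\nu|\le I/2$, we obtain
$$e\ge x'^\top My-x^\top My'+\sigma\ge\tfrac12(I+\gamma\mu_h+q_h). \tag{2}$$
Switching the guess to $h$ on the half of $x'$ with $r=0$ changes its payoff by $-\rho/2$. The right side of (2) is nonnegative, so $\rho\ge-2e$.

By the definition of $M$,
$$\rho=\gamma(\mu_g-\mu_h)+q_h-q_g,\qquad\rho'=\rho+\gamma(\mu_g-\mu_h).$$
Also, (2) gives $|\gamma(\mu_g-\mu_h)-\gamma/2|+q_h\le4e$. This proves the second and third inequalities, and shows that $q_g\le\gamma/2+4e-\rho\le1/8+6e$. Finally,
$$q_0=1-\mu-q_h-q_g\ge1/2-2e-q_g\ge3/8-8e.\qquad\square$$

*Proof of Lemma 3.3.* We may assume $T\ge2D$. Put $\varepsilon=\gamma/(64K)$. Let $\lambda=1/n$ if $\varphi(d)=o(1/d)$, and $\lambda=1$ otherwise. By (1), we can fix $0<\sigma\le\min\{\varepsilon/2,D/(4T)\}$, independently of $A$, so that
$$\psi(\gamma t/16)\le\frac{\lambda D}{16t}\qquad\text{for all }t\ge\frac D{4\sigma}. \tag{3}$$
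The first condition in (1) reads $2\psi(D/4)\le\gamma/4$.

*Step 1: the early guesses are wrong.* One evaluation of the payoff vectors of $M$ takes one query to $A$. So the first $D$ rounds define a procedure with at most $2D$ queries, and they are the same for its two matrices $A^\pm$. Every row carries a guess, so one of the two guesses receives total probability at least $D/2$ in these rounds. Choose $A\in\{A^+,A^-\}$ so that this guess is the wrong one, $h$.

Let $p_t$ be the probability of the guess $h$ in round $t$, and put
$$\Lambda_t=\sum_{s\le t}p_s-\sigma t .$$
After round $t$, column $(B_g,\omega')$ has lost exactly $\Lambda_t$ more than $(B_0,\omega')$. The tail condition, applied to both signs, yields
$$\Lambda_t\ge D/4\ \Rightarrow\ q_g^{t+1}\le\gamma/4,\qquad\quad \Lambda_t\le-D/4\ \Rightarrow\ q_0^{t+1}\le\gamma/4. \tag{4}$$
Let $\tau\le\infty$ be the first $t\ge D$ with $\Lambda_t<D/4$. Since $\Lambda_t\ge D/2-\sigma t$ for $t\ge D$, we have $\tau>D/(4\sigma)\ge T$.

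Suppose for a contradiction that $\bar V_t\le\delta/(2560K)=\varepsilon/10$ for all $t\ge T$. Then
$$\sum_{s\le t}e_s\le\varepsilon t\qquad\text{for all }t\ge T. \tag{5}$$

*Step 2: the wrong guess acquires a large deficit.* By (4) and Claim 1, $\rho_s\ge\gamma/4-4e_s$ for $D<s\le\tau$, and $\rho_s\ge-4e_s$ for all $s$. Hence, for $T\le t\le K\tau$,
$$\sum_{s\le t}\rho_s\ge\frac\gamma8\min\{t,\tau\}-4\varepsilon t\ge\frac\gamma{16}\min\{t,\tau\},\qquad \sum_{s\le t}\rho'_s\ge\frac{\gamma t}2-6\varepsilon t\ge\frac{\gamma t}{16}.$$
These sums are lower bounds on the deficits of the rows with guess $h$. Only two of those rows have $r=0$, so
$$p_{t+1}\le2\psi\big(\gamma\min\{t,\tau\}/16\big)+n\psi(\gamma t/16). \tag{6}$$
If $\tau$ were infinite, (6) would give $p_t\to0$ and so $\Lambda_t\to-\infty$, which is absurd. Thus $\tau$ is finite.

*Step 3: the subsidized bet takes over.* For $\tau\le t\le K\tau$, combine (3), (6) and $\sigma>D/(4\tau)$ to get
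$$\Lambda_{t+1}-\Lambda_t=p_{t+1}-\sigma\le-\frac D{8\tau}+\frac{\lambda nD}{16t}.$$
For $(K-1)\tau\le t<K\tau$, summation gives
$$\Lambda_t\le\frac D4-\frac{D(K-2)}8+\frac{\lambda nD(1+\ln K)}{16}\le-\frac D4 .$$
The last inequality holds for $(\lambda,K)=(1/n,8)$, and also for $(\lambda,K)=(1,n^2)$ because $n\ge10$.

For each of these $\tau$ values of $t$, (4) gives $q_0^{t+1}\le1/16$. Claim 1 then forces $e_{t+1}>1/32$. Therefore $\sum_{s\le K\tau}e_s>\tau/32>\varepsilon K\tau$, which contradicts (5). $\square$

*Proof of Theorem 3.1.* In case 1, take $\delta=1/3$ and choose $D$ large enough for (1). Lemma 3.2(1) supplies $m$. Lemma 3.3 then applies to every $n\ge4m+6$ and gives the bound $1/(7680K)$.

In case 2, take the largest $D$ such that $m=8(2D+1)$ satisfies $4m+6\le n$. Then $D=\Theta(n)$, and Lemma 3.2(2) gives $\delta=\Theta(n^{-3/2}/\sqrt{\ln n})$. At $D/20$ the tail equals $n^{-\alpha+o(1)}$, which is below $\delta/32$ for large $n$. For fixed $n$ the tail is $o(1/d)$. So (1) holds, and Lemma 3.3 applies with $K=8$. $\square$

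**Remark 3.4.** The size of the game must depend on the tail. A dynamics can learn $R$ by playing $(e_t,e_t)$ for $t\le n$, and then play an exact equilibrium forever. The deficits of the actions it plays never exceed $2n$, so it has the tail $\mathbf 1[d\le2n]$.

## 4 Convergence above the thresholds

We now show that both thresholds in Theorem 3.1 are sharp.

### 4.1 Tails independent of the dimension

**Theorem 4.1.** *Let $\varphi$ be nonincreasing with $d\varphi(d)\to\infty$. There are a constant $C$, depending only on $\varphi$, and a centralized dynamics that has tail $C\varphi$ for every $n$ and has a game-independent rate. For $\varphi(d)=(1+d)^{-\alpha}$ with $0<\alpha<1$, the rate is $2^{O(n^2)}t^{\alpha-1}$.*

The dynamics learns the game and then plays equilibria of restricted games, much as in the double oracle method (McMahan et al., 2003). The main point is to show that a late change of restricted game cannot cause a burst in the gap.

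*Proof.* Let $\bar\varphi(d)=\inf_{s\ge1}s\varphi(sd)$ and $f(d)=4\bar\varphi(\max\{d,8\})/\bar\varphi(8)$. The function $f$ is nonincreasing, equals $4$ on $[0,8]$, and is at most $C\varphi$ for $C=4/\bar\varphi(8)$. Moreover, $df(d)$ is nondecreasing and tends to infinity. We construct a dynamics with tail $f$.

*Learning the game.* Let $\epsilon=\min\{1/3,f(2n)\}$. In round $t\le n$, each player puts mass $1-\epsilon$ on an action with zero deficit and mass $\epsilon$ on action $t$. This respects the tail.

The strategies $y^1,\dots,y^n$ are the columns of $\epsilon\,\mathrm{Id}+(1-\epsilon)L$, where each column of $L$ is a standard basis vector. The powers of $L$ take finitely many values, so its eigenvalues have modulus $0$ or $1$. Since $0<\epsilon<1/2$, these strategies are linearly independent, and the feedback determines $R$.

*The epochs.* Each player now keeps a *level*, initially equal to her largest cumulative payoff. Let $\bar d_i$ be that level minus the cumulative payoff of her action $i$. We will maintain $\bar d_i\ge0$ for all $i$. This implies that $\bar d_i$ is at least the deficit of $i$. It also implies that the sum $\Phi$ of the two levels is nonnegative, since $\Phi$ is at least the number of elapsed rounds times the gap of the average profile. Initially $\Phi\le2n$.

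At the start of epoch $k=0,1,\dots$, set the caps
$$c_i=\beta_kf(\bar d_i),\qquad\beta_k=1-2^{-k-1}.$$
Throughout the epoch, play an equilibrium $z$ of the game restricted by $z_i\le c_i$ for all $i$. The restricted strategy sets are nonempty for $k=0$, because an action with $\bar d_i=0$ has cap $2$. For later epochs this follows from (7) below.

For each player, let $\theta$ be the smallest payoff in her support, and put $r_i=U_i(z)-\theta\in[-2,2]$. By optimality, $r_i>0$ implies $z_i=c_i$, and $r_i<0$ implies $z_i=0$. In every round we add $\theta$ to her level, so $\bar d_i$ decreases by $r_i$. Since $\langle U(z),z\rangle=0$, the sum $\Phi$ decreases in every round by
$$P=\sum_iz_ir_i=\sum_ic_ir_i^+ .$$
The epoch ends as soon as some action with $r_i>0$ has lost at least half of its starting value of $\bar d_i$.

An action with $r_i>0$ has $c_i\le1$, so it starts the epoch with $\bar d_i>8$. Its value therefore stays above $\bar d_i/2-2\ge\bar d_i/4$, which preserves the invariant. On the support of $z$ the values $\bar d_i$ do not increase, so the tail is respected. Writing primes for the next epoch, these two observations give
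$$c_i'\le8c_i,\qquad z_i\le(\beta_k/\beta_{k+1})\,c_i' . \tag{7}$$
A completed epoch reduces $\Phi$ by at least $c_i\bar d_i/2\ge\bar d_if(\bar d_i)/4\ge8$, where $i$ is the action that ends it. Hence there are at most $n/4+1\le n$ epochs.

*No bursts.* By Fact 1,
$$\sum_ir_i'(z_i'-z_i)=\langle U(z'),z'-z\rangle=\langle U(z),z'-z\rangle=\sum_ir_i(z'_i-z_i).$$
By (7), the left side is at least $(1-\beta_k/\beta_{k+1})P'\ge2^{-k-2}P'$, and the right side is at most $\sum_ir_i^+c_i'\le8P$. Thus $P'\le2^{k+5}P$.

By round $t\ge2n$, some epoch has lasted at least $t/(2n)$ rounds, and in that epoch $P\le4n^2/t$. So the current epoch has $P\le2^{O(n^2)}/t$. All the values $\bar d_i$ are at most $2t$, so every cap is at least $f(2t)/2$. The gap equals $-P$ plus the sum, over the two players, of their largest $r_i$. Therefore
$$V(z^t)\le\frac P{\min_ic_i}\le\frac{2^{O(n^2)}}{tf(2t)}.$$
This tends to zero and does not depend on $R$. For $\varphi(d)=(1+d)^{-\alpha}$ we have $\bar\varphi=\varphi$, which gives the stated rate. $\square$

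### 4.2 Tails with polylogarithmic constants

We use Theorem 1.1 of Karmarkar et al. (2026). It gives a deterministic algorithm that finds a profile with gap at most $\varepsilon$ in any game $R\in[-1,1]^{n\times n}$, after evaluating $U$ at $\varepsilon^{-2/3}\operatorname{polylog}(n,1/\varepsilon)$ profiles.

**Theorem 4.2.** *For every $1<\alpha<3/2$ there are $C_n=\operatorname{polylog}(n)$ and a centralized dynamics with tail $C_n(1+d)^{-\alpha}$ such that $V(z^t)\le C_nt^{-\alpha}$ in every game and round.*

*Proof.* Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$ and has an anchor profile $w_k$, with $w_0$ arbitrary. Its first round plays $w_k$. The other $2^k-1$ rounds simulate the algorithm above. To evaluate $U(z)$, we play $(1-2^{-\alpha k})w_k+2^{-\alpha k}z$ and use linearity. The output becomes $w_{k+1}$.

Since $\alpha<3/2$, this budget gives $V(w_{k+1})\le\operatorname{polylog}(n)\,2^{-\alpha k}$. By convexity, $V(z^t)\le Ct^{-\alpha}$ for some $C=\operatorname{polylog}(n)$ with $C\ge1$.

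This rate itself forces the tail. Let $g_i^s=\max_k(Ry^s)_k-(Ry^s)_i\in[0,2]$. For $s<t$ we have
$$(x^t)^\top Ry^s\ge\operatorname{val}(R)-V(z^t),\qquad\max_k(Ry^s)_k\le\operatorname{val}(R)+V(z^s).$$
Hence $\sum_ix_i^tg_i^s\le2Cs^{-\alpha}$.

Suppose row $i$ has deficit $d\ge4$ in round $t$. Then $\sum_{s<t}g_i^s\ge d$, and the rounds $s\le d/4$ contribute at most $d/2$. It follows that
$$x_i^t\cdot\frac d2\le\sum_{s>d/4}2Cs^{-\alpha}=O(Cd^{1-\alpha}).$$
Deficits below $4$ are covered by enlarging the constant. The column player is symmetric. $\square$

## 5 Convergence analysis of FLBR-MWU

In this section, rates refer to the profiles $z^t$ of the update step. These never discount past payoffs. Any forgetting must come from the intermediate step, which can revive an action when $\xi_t$ outweighs the accumulated step size $S_t$.

**Theorem 5.1.** *Let $\eta_t=t^{-a}$ and $\xi_t=t^b$ with $0<a<1$. From the uniform start, FLBR has a game-independent rate if and only if $a+b>1$. In that case, in every game and for all $t\ge2$,*
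$$V(z^t)=O\big(\ln n\cdot\ln t\cdot t^{-\min\{a,\,1-a,\,a+b-1\}}\big),$$
*with a constant depending only on $a$ and $b$. With constant rates $\eta\in(0,1]$ and $\xi<\infty$, FLBR has no game-independent rate.*

We prove the two directions in separate lemmata. The first extends the one-step inequality of Fasoulakis et al. (2026) from an equilibrium to an arbitrary comparator. This presents FLBR as approximate mirror descent on $V$, akin to exploitability descent (Lockhart et al., 2019). We then use the suffix argument of Shamir and Zhang (2013), in the weighted form of Lin et al. (2016).

**Lemma 5.2.** *Let $\eta_t$ be nonincreasing and let $\epsilon_t=\eta_t^2+2\eta_t(\ln n+2S_{t-1})/\xi_t$. Then*
$$\eta_TV(z^{T-1})\le\frac{2\ln n}T+\sum_{t=1}^T\frac{\epsilon_t}{\max\{1,T-t\}} .$$

*Proof.* Write $V_t=V(z^{t-1})$, and let $D_{KL}$ be the KL divergence summed over the two players. The profile $\hat z^t$ maximizes $\langle U(z^{t-1}),\cdot\rangle-D_{KL}(\cdot\|z^{t-1})/\xi_t$, and every coordinate of $z^{t-1}$ is at least $e^{-2S_{t-1}}/n$. Comparing with a pair of pure best responses gives
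$$\langle U(z^{t-1}),\hat z^t\rangle\ge V_t-2(\ln n+2S_{t-1})/\xi_t .$$
For any profile $w$, Hoeffding's lemma and Fact 1 now give
$$D_{KL}(w\|z^t)-D_{KL}(w\|z^{t-1})\le\eta_t\langle U(\hat z^t),z^{t-1}-w\rangle+\eta_t^2\le\eta_t\big(V(w)-V_t\big)+\epsilon_t. \tag{8}$$

Let $W_k=\frac1k\sum_{t=T-k+1}^T\eta_tV_t$. Summing (8) with $w$ an equilibrium yields $W_T\le(2\ln n+\sum_{t\le T}\epsilon_t)/T$. For $k<T$, sum (8) over $T-k\le t\le T$ with $w=z^{T-k-1}$. As $\eta_t$ is nonincreasing,
$$\sum_{t=T-k}^T\epsilon_t\ge\sum_{t=T-k}^T\eta_t(V_t-V_{T-k})\ge(k+1)\big(W_{k+1}-\eta_{T-k}V_{T-k}\big)=k(k+1)(W_k-W_{k+1}).$$
Divide by $k(k+1)$, sum over $k$, and add the bound on $W_T$. This bounds $W_1=\eta_TV_T$, and the total coefficient of $\epsilon_t$ is $1/\max\{1,T-t\}$. $\square$

**Lemma 5.3.** *Suppose $\eta_t\le1$, $S_t\to\infty$ and $\xi_t\le K(1+S_{t-1})$ for some $K\ge1$. There are $n$ and $c>0$, depending only on $K$, such that $\limsup_{t}\sup_RV(z^t)\ge c$ over $n\times n$ games.*

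*Proof.* Choose $L\ge1$ so large that $\theta=1/(64K^2L)$ satisfies $e^{1-L}\le\theta/2$. Take an even $n\ge100KL$ and any $0<\sigma\le1/(4K)$. Let $c_j=1$ on half of the columns and $c_j=0$ on the rest, and set
$$R_{ij}=\sigma c_j\quad(i<n),\qquad R_{nj}=\sigma c_j+\theta-c_j .$$
Let $q_t,\hat q_t$ be the masses that $z^t,\hat z^t$ put on the columns with $c_j=1$. Let $p_t,\hat p_t$ be their masses on row $n$. The updates give
$$\ln\frac{q_t}{1-q_t}=-\sigma S_t+\sum_{s\le t}\eta_s\hat p_s,\qquad \ln\frac{\hat q_t}{1-\hat q_t}\ge-\sigma(S_{t-1}+\xi_t)\ge-2K\sigma(1+S_{t-1}). \tag{9}$$
Thus $\hat q_t\ge1/4$ whenever $S_{t-1}\le1/(4K\sigma)$. As long as $S_t\le L/\sigma$, it follows that
$$\sum_{s\le t}\eta_s\hat q_s\ge\frac14\min\Big\{S_t,\frac1{4K\sigma}\Big\}\ge\frac{S_t}{16KL}. \tag{10}$$

Let $T$ be the first time with $S_T>L/\sigma$. For $t\le T$, (10) gives
$$\hat p_t\le\frac1{n-1}\exp\Big(\theta(S_{t-1}+\xi_t)-\sum_{s<t}\eta_s\hat q_s\Big)\le\frac2{n-1}\,e^{-S_{t-1}/(32KL)} .$$
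Comparison with an integral shows that $\sum_{t\le T}\eta_t\hat p_t\le64e^{1/32}KL/(n-1)\le1$. By (9), $q_T\le e^{1-L}\le\theta/2$.

Inequality (10) also gives $\sum_{s<T}\eta_s(\theta-\hat q_s)\le0$, so $p_T\le e^\theta/(n-1)\le1/2$. By deviating to row $n$, the row player gains $(1-p_T)(\theta-q_T)\ge\theta/4$. Hence $V(z^T)\ge\theta/4$, and $T\to\infty$ as $\sigma\to0$. $\square$

*Proof of Theorem 5.1.* If $a+b\le1$, then $\xi_t\le t^{1-a}\le S_t\le1+S_{t-1}$, and Lemma 5.3 applies. It also applies to constant rates, with $K=\max\{1,\xi\}$.

If $a+b>1$, let $\kappa=\min\{a,1-a,a+b-1\}$. Then $\epsilon_t=O(t^{-a-\kappa}\ln n)$ and $a+\kappa\le1$. Splitting the sum in Lemma 5.2 at $T/2$ bounds its right side by $O(T^{-a-\kappa}\ln n\ln T)$. Dividing by $\eta_T$ completes the proof. $\square$

**Remark 5.4.** Fasoulakis et al. (2026) bound the time at which FLBR, with constant rates tuned to a target accuracy, *first* reaches that accuracy. This is consistent with Lemma 5.3, which concerns much later iterates.

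## 6 Discussion

### 6.1 Forgetfulness

Theorem 3.1 confirms the thesis of Cai et al. (2024) for all deterministic dynamics, with forgetfulness measured by the tail. The obstruction depends only on how strongly trailing actions are suppressed. Section 4 shows that a modest amount of forgetting is enough to remove it.

For FLBR, the forgetful behavior observed by Fasoulakis et al. (2026) does not yield a game-independent rate at any fixed $\xi$. Their intuition about the intermediate step is nevertheless borne out once $\xi_t$ grows polynomially faster than $S_t$.

### 6.2 Future work

Theorem 3.1 does not cover randomized dynamics, or tails that widen over time, such as those of FTRL with vanishing step sizes. The dimension in its first case is doubly exponential in the constant of the tail, and we have not tried to reduce it. The dynamics of Section 4 are centralized and serve only to locate the thresholds. It would be interesting to know whether a simple uncoupled rule can match Theorem 4.1.
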